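\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{On the payoff functions that guarantee Nash equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the bounded payoff functions of one player which guarantee approximate mixed Nash equilibria against every opponent and on all sets of feasible strategies. They are those with no sequence $(x_n,y_n)$ along which $x_n$ does better against $y_n$, by a fixed margin, than every earlier $x_m$. The same condition characterizes a maximum theorem and a minimax inequality of Ky Fan type. For win--lose payoffs there are exactly two obstructions: naming the larger number, and guessing the opponent's number. We also prove a converse of Glicksberg's theorem for exact equilibria on compact metric spaces.
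\end{abstract}

\section{Introduction}

Infinite games without equilibria go back to Wald \cite{Wald45}: if two players name positive integers and the larger one wins, then mixed strategies do not give even an approximate equilibrium. On the positive side, Debreu \cite{Debreu}, Fan \cite{Fan52} and Glicksberg \cite{Glicksberg} extended Nash's theorem \cite{Nash} to continuous payoffs on compact sets. Continuity was later weakened by Dasgupta and Maskin \cite{DM}, Reny \cite{Reny}, and Morgan and Scalzo \cite{MS}, among others.

Cotrina \cite{Cotrina} examined how much one such weakening gains. He showed that the theorem of Morgan and Scalzo for pseudo-continuous payoffs reduces to the continuous case by a change of scale. He also linked Berge's maximum theorem, Ky Fan's inequality and the existence of Nash equilibria. These links between theorems suggest a sharper question. For which \emph{individual payoff functions} do the three conclusions hold, and are they the same functions?

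We answer this question in mixed strategies, with no topological assumption. Let $u:X\times Y\to\R$ be the bounded payoff of the player who chooses $x$. Our main result, Theorem \ref{main}, says that approximate equilibria exist on every $A\times B\subset X\times Y$, whatever the bounded payoff of the opponent, exactly when there are no $\theta>0$ and no sequence $(x_n,y_n)$ with
\begin{equation}\label{record}
u(x_n,y_n)\geq u(x_m,y_n)+\theta\quad\mbox{for all }m<n.
\end{equation}
In that case, once $A$ and the accuracy are fixed, a single finite subset of $A$ serves against all opponents. Thus any existence theorem that constrains only one of two players, and whose hypothesis passes to subgames, reduces to Nash's theorem for finite games.

The closest earlier result concerns zero-sum games. Holzman \cite{Holzman}, extending Hanneke, Livni and Moran \cite{HLM}, proved that all subgames of a win--lose game have a value if and only if none of them is the larger number game. For general-sum games, related combinatorial conditions yield approximate coarse correlated equilibria \cite{Assos}. Sufficient conditions of total boundedness type for approximate equilibria go back to Wald \cite{Wald50} and Tijs \cite{Tijs}. The characterizations of Baye, Tian and Zhou \cite{BTZ} concern pure equilibria and involve the payoffs of all players. On the negative side, Levy \cite{Levy} deduced from a three-player Bayesian game of Simon and Tomkowicz \cite{ST} that separate continuity does not ensure approximate equilibria. We know of no earlier necessary and sufficient condition of the kind given here.

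The necessity part needs more than one counterexample, since an opponent has to be found for every $u$ satisfying \eqref{record}. The hard case is that of a player who only wants to guess the opponent's number. We build that opponent from a Lipschitz map without approximate fixed points.

Section \ref{pre} contains the definitions and two lemmas on subsequences. Section \ref{max} proves the maximum theorem, and Section \ref{equiv} the main result. Section \ref{compact} deals with exact equilibria on compact spaces and returns to pseudo-continuity.

\section{Definitions, notation and preliminary results}\label{pre}

For a non-empty set $S$, let $\Delta(S)$ be the set of finitely supported probability measures on $S$, with the $\ell^1$ distance. Points are identified with Dirac measures. A bounded function $u:X\times Y\to\R$ is extended to $\Delta(X)\times\Delta(Y)$ by taking expectations. All strategy sets are non-empty, and $\N=\{1,2,\dots\}$.

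Let $u,v$ be bounded functions on $A\times B$. A pair $(\mu,\nu)\in\Delta(A)\times\Delta(B)$ is an \emph{$\eps$-equilibrium} of the game $(u,v)$ if
\[
u(\mu,\nu)\geq\sup_{x\in A}u(x,\nu)-\eps\quad\mbox{and}\quad v(\mu,\nu)\geq\sup_{y\in B}v(\mu,y)-\eps .
\]
Given a bounded function $u:X\times Y\to\R$, we use the following terms.
\begin{itemize}
\item $u$ has the \emph{equilibrium property} if, for all non-empty $A\subset X$ and $B\subset Y$, every bounded $v:A\times B\to\R$ and every $\eps>0$, the game $(u,v)$ on $A\times B$ has an $\eps$-equilibrium.
\item A \emph{record sequence} of $u$ is a sequence $(x_n,y_n)_{n\in\N}$ in $X\times Y$ that satisfies \eqref{record} for some $\theta>0$, called its \emph{margin}.
\item The \emph{value function} of a non-empty set $A\subset X$ is $V_A(\nu)=\sup_{x\in A}u(x,\nu)$, for $\nu\in\Delta(Y)$.
\end{itemize}

We use the following two results, from \cite{Fan72} and \cite{LS} respectively.

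\begin{theorem}[Ky Fan]\label{KF}
Let $C$ be a non-empty compact convex subset of a Hausdorff topological vector space. Let $\varphi:C\times C\to\R$ be lower semicontinuous in its first variable, quasi-concave in its second, and zero on the diagonal. Then some $z\in C$ satisfies $\varphi(z,z')\leq0$ for all $z'\in C$.
\end{theorem}

\begin{theorem}[Lin--Sternfeld]\label{LSthm}
If a convex subset $C$ of a normed space is not totally bounded, then there is a Lipschitz map $f:C\to C$ with $\inf_{z\in C}\|f(z)-z\|>0$.
\end{theorem}

We also use Ramsey's theorem: if the pairs of an infinite set are coloured with finitely many colours, then all pairs of some infinite subset have the same colour. For real numbers $\alpha,\beta,\gamma$, define on $\N\times\N$
\[
U_{\alpha\beta\gamma}(m,n)=\begin{cases}\alpha,&m<n,\\ \beta,&m=n,\\ \gamma,&m>n.\end{cases}
\]

\begin{lemma}\label{normal}
Suppose that a bounded function $u$ has a record sequence. Then there are $\alpha<\beta$ and $\gamma$ such that, for every $\eta>0$, some sequence $(x_n,y_n)$ satisfies
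\[
|u(x_m,y_n)-U_{\alpha\beta\gamma}(m,n)|\leq\eta\quad\mbox{for all }m,n .
\]
If $2\eta<\beta-\alpha$, then the $x_n$ are pairwise distinct, and so are the $y_n$.
\end{lemma}
\begin{proof}
Take a record sequence with margin $\theta$. To each pair $m<n$ assign the triple
\[
\big(u(x_m,y_n),\,u(x_m,y_m),\,u(x_n,y_m)\big).
\]
These triples lie in a cube of $\R^3$. Repeated subdivision and Ramsey's theorem give infinite sets $N_1\supset N_2\supset\cdots$ and closed cubes $Q_1\supset Q_2\supset\cdots$, with diameters tending to zero, such that the triples of pairs from $N_j$ lie in $Q_j$. Let $(\alpha,\beta,\gamma)$ be the common point of the cubes. By \eqref{record}, $\beta\geq\alpha+\theta$. The subsequence indexed by $N_j$ has the required property when $j$ is large.

If $2\eta<\beta-\alpha$ and $m<n$, then $u(x_m,y_n)$ is smaller than both $u(x_n,y_n)$ and $u(x_m,y_m)$. Hence $x_m\neq x_n$ and $y_m\neq y_n$.
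\end{proof}

\begin{lemma}\label{spike}
Let $X,Y$ be metric spaces. Suppose that $u:X\times Y\to\R$ is separately continuous but not upper semicontinuous at $(x_\infty,y_\infty)$, and put $u^*=u(x_\infty,y_\infty)$. Then there is $\theta>0$ such that, for each $\eta\in(0,\theta)$, there are sequences $x_n\to x_\infty$ and $y_n\to y_\infty$ satisfying, for $m,n\in\N\cup\{\infty\}$,
\[
u(x_m,y_n)\geq u^*+\theta\ \mbox{ if }m=n<\infty,\qquad |u(x_m,y_n)-u^*|\leq\eta\ \mbox{ otherwise}.
\]
The points $x_n$, $n\leq\infty$, are pairwise distinct, and so are the points $y_n$.
\end{lemma}
\begin{proof}
Choose $\theta>0$ and $(x_n,y_n)\to(x_\infty,y_\infty)$ with $u(x_n,y_n)\geq u^*+\theta$. After dropping finitely many terms, all the numbers $u(x_n,y_\infty)$ and $u(x_\infty,y_n)$ differ from $u^*$ by less than $\eta$. For fixed $m$ we have $u(x_m,y_n)\to u(x_m,y_\infty)$ and $u(x_n,y_m)\to u(x_\infty,y_m)$. A recursively chosen subsequence therefore satisfies all the inequalities. Since $\eta<\theta$, they force the points to be distinct.
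\end{proof}

\section{On the maximum theorem in mixed strategies}\label{max}

Record sequences involve pure strategies only. The next result shows that they also govern the value function against mixed strategies. The measure argument in its proof is of the kind used for Pt\'ak's combinatorial lemma \cite{Ptak}.

\begin{theorem}\label{berge}
For a bounded function $u:X\times Y\to\R$, the following are equivalent:
\begin{enumerate}
\item[(i)] $u$ has no record sequence;
\item[(ii)] for each non-empty $A\subset X$ and $\eps>0$, some non-empty finite $F\subset A$ satisfies $V_A\leq V_F+\eps$ on $Y$;
\item[(iii)] for each non-empty $A\subset X$ and $\eps>0$, some non-empty finite $F\subset A$ satisfies $V_A\leq V_F+\eps$ on $\Delta(Y)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly (iii) implies (ii). Given a record sequence with margin $\theta$, put $A=\{x_n:n\in\N\}$. Each non-empty finite $F\subset A$ satisfies $V_A(y_n)\geq V_F(y_n)+\theta$ for large $n$. Thus (ii) implies (i).

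Suppose now that (iii) fails. We may assume $0\leq u\leq1$. There is $\theta>0$ for which we can choose recursively $x_n\in X$ and $\nu_n\in\Delta(Y)$ with
\[
u(x_n,\nu_n)>u(x_m,\nu_n)+2\theta\quad\mbox{for all }m<n.
\]
For $y\in Y$ define
\[
S_n(y)=\{m<n:~u(x_n,y)\geq u(x_m,y)+\theta\}.
\]
For $m<n$, the difference $u(x_n,y)-u(x_m,y)$ is at most $1$, and it is less than $\theta$ when $m\notin S_n(y)$. Integrating, we obtain
\begin{equation}\label{mass}
\nu_n\{y:~m\in S_n(y)\}\geq\theta\quad\mbox{for all }m<n.
\end{equation}

Identify the power set of $\N$ with the compact metrizable space $\{0,1\}^{\N}$, and let $P_n$ be the law of $S_n$ under $\nu_n$. Along some infinite set $N_0\subset\N$, the measures $P_n$ converge weakly to a Borel probability measure $P$. For finite $T\subset\N$ the set $[T]=\{S:T\subset S\}$ is open and closed, so $P_n([T])\to P([T])$ along $N_0$. By \eqref{mass}, $P([\{m\}])\geq\theta$ for every $m$. Consequently
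\[
P\{S:~S\cap N_0\mbox{ is infinite}\}=\lim_{k\to\infty}P\Big(\bigcup_{m\in N_0,\ m\geq k}[\{m\}]\Big)\geq\theta .
\]
The sets $[T]$ with $P([T])=0$ are countably many, so their union is null. Pick $S$ outside this union such that $M=S\cap N_0$ is infinite. Then $P([T])>0$ for every finite $T\subset M$.

Take any $n_1\in M$ and $y_1\in Y$. Suppose that $n_1<\dots<n_{k-1}$ have been chosen in $M$, and let $T=\{n_1,\dots,n_{k-1}\}$. We have $P_n([T])>0$ for all large $n\in N_0$. Hence there are $n_k\in M$, with $n_k>n_{k-1}$, and $y_k\in Y$ such that $T\subset S_{n_k}(y_k)$. Then $(x_{n_k},y_k)_{k\in\N}$ is a record sequence, and (i) fails.
\end{proof}

On compact spaces these conditions become the familiar conclusion of Berge's theorem about the value function.

\begin{corollary}\label{usc}
Let $Y$ be compact, and let $u:X\times Y\to\R$ be bounded and continuous in $y$. Then $u$ has no record sequence if and only if $V_A$ is continuous on $Y$ for every non-empty $A\subset X$. If $X,Y$ are compact metric spaces and $u$ is also continuous in $x$, these conditions hold if and only if $u$ is upper semicontinuous on $X\times Y$.
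\end{corollary}
\begin{proof}
The continuous functions $V_F$, with $F\subset A$ finite and non-empty, form an increasing net with pointwise limit $V_A$. By Dini's theorem, the convergence is uniform on $Y$ exactly when $V_A$ is continuous. So Theorem \ref{berge} gives the first assertion.

In the second setting $V_A=V_{\overline A}$, and this function is lower semicontinuous. If $u$ is upper semicontinuous, then so is $V_{\overline A}$, because $\overline A$ is compact. If $u$ is not, Lemma \ref{spike} provides a record sequence.
\end{proof}

\section{Equivalent forms of the equilibrium property}\label{equiv}

We can now state the main result. Statement (ii) is the maximum theorem, (iii) is a Ky Fan inequality without compactness, and (iv) is the existence theorem. Statement (v) shows that costs can replace the restriction to subgames.

\begin{theorem}\label{main}
For a bounded function $u:X\times Y\to\R$, the following are equivalent:
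\begin{enumerate}
\item[(i)] $u$ has no record sequence;
\item[(ii)] for each non-empty $A\subset X$ and $\eps>0$, some non-empty finite $F\subset A$ satisfies $V_A\leq V_F+\eps$ on $\Delta(Y)$;
\item[(iii)] for each non-empty $A\subset X$ and each continuous map $p:\Delta(A)\to\Delta(Y)$,
\[
\inf_{\mu\in\Delta(A)}\ \sup_{\mu'\in\Delta(A)}\big[u(\mu',p(\mu))-u(\mu,p(\mu))\big]\leq0;
\]
\item[(iv)] $u$ has the equilibrium property;
\item[(v)] for all bounded $c:X\to\R$ and $v:X\times Y\to\R$, and every $\eps>0$, the game $(u-c,v)$ on $X\times Y$ has an $\eps$-equilibrium.
\end{enumerate}
\end{theorem}

The main step is that (iv) implies (i). To see the difficulty, let $u(m,n)=\mathbf 1_{\{m=n\}}$ on $\N\times\N$. The obvious opponents $-u$, $\mathbf 1_{\{n>m\}}$ and $\mathbf 1_{\{n=m+1\}}$ all allow $\eps$-equilibria, because the second player can spread her strategy until no guess is worth more than $\eps$. We need an opponent who always has few good replies, but whose good replies can never be imitated.

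The next lemma constructs one. Turning a fixed point problem into a game by means of a distance is a known device; see \cite{MT}, \cite[Section 5]{Cotrina} and, for a discretized quadratic version, \cite{BR}. The additional point here is the uniform bound on the number of good replies.

\begin{lemma}\label{opponent}
There are a bounded function $v:\N\times\N\to\R$, an integer $K$ and $\delta>0$ such that, for every $\mu\in\Delta(\N)$, the set
\[
R(\mu)=\Big\{n:~v(\mu,n)\geq\sup_{n'}v(\mu,n')-\delta\Big\}
\]
has at most $K$ elements and satisfies $\mu(\N\setminus R(\mu))\geq\delta$.
\end{lemma}
\begin{proof}
Consider the convex subset
\[
C=\Big\{z\in\ell^2:~z_j\geq0\mbox{ for all }j,\ \sum_jz_j\leq1\Big\}
\]
of the unit ball of $\ell^2$. It contains the unit vectors, so it is not totally bounded. Theorem \ref{LSthm} gives a map $f:C\to C$, with Lipschitz constant $\Lambda$, and $d>0$ such that $\|f(z)-z\|\geq d$ on $C$. Choose $k\in\N$ so large that
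\[
\Lambda\sqrt{2/k}\leq d/2\quad\mbox{and}\quad\delta:=\frac1{4k^2}\leq d/4 .
\]
The set $D=\{y\in C:~ky_j\in\mathbb Z\mbox{ for all }j\}$ is countably infinite, so we may use it in place of $\N$. Define
\[
v(x,y)=2\langle f(x),y\rangle-\|y\|^2\qquad(x,y\in D).
\]
Fix $\mu\in\Delta(D)$ and put $z=\sum_x\mu(x)f(x)\in C$. Then $v(\mu,y)=\|z\|^2-\|y-z\|^2$, and hence
\[
R:=R(\mu)=\{y\in D:~\|y-z\|^2\leq\dist(z,D)^2+\delta\}.
\]

The set $J=\{j:~z_j\geq1/(4k)\}$ has at most $4k$ elements. Suppose that $y\in D$ has $y_j>0$ for some $j\notin J$. Then $y_j\geq1/k$. Replacing $y_j$ by zero gives another point of $D$ and lowers $\|y-z\|^2$ by
\[
y_j(y_j-2z_j)\geq\frac1{2k^2}>\delta .
\]
So every element of $R$ is supported in $J$, and $|R|\leq K:=(k+1)^{4k}$.

Next, the point $y'$ with coordinates $y'_j=\lfloor kz_j\rfloor/k$ belongs to $D$. Since $0\leq z_j-y'_j\leq\min\{z_j,1/k\}$, we have $\|y'-z\|^2\leq\sum_jz_j/k\leq1/k$. Thus $\|x-z\|^2\leq1/k+\delta\leq2/k$ for all $x\in R$. It follows that
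\[
d\leq\|f(z)-z\|\leq\sum_x\mu(x)\|f(z)-f(x)\|\leq\Lambda\sqrt{2/k}+2\mu(D\setminus R).
\]
Therefore $\mu(D\setminus R)\geq d/4\geq\delta$.
\end{proof}

\begin{lemma}\label{noeq}
If $\alpha<\beta$ and $\gamma\in\R$, there are a bounded function $v:\N\times\N\to\R$ and $\eps>0$ such that the game $(U_{\alpha\beta\gamma},v)$ has no $\eps$-equilibrium.
\end{lemma}
\begin{proof}
We distinguish two cases.

First, let $\gamma>\alpha$, and take $v(m,n)=\mathbf 1_{\{n>m\}}$. Let $(\mu,\nu)$ be an $\eps$-equilibrium. The second player can obtain $1$ by naming a large number, so the event $m\geq n$ has probability at most $\eps$. The first player then receives at most $\alpha+\eps(\max\{\beta,\gamma\}-\alpha)$, whereas a large number gives him $\gamma$. This is impossible for small $\eps$.

Second, let $\gamma\leq\alpha$. After a positive affine change of the first payoff, we may assume that it is $U=U_{0,1,-L}$ with $L\geq0$. Then
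\begin{equation}\label{U}
U(m,\nu)=\nu(m)-L\,\nu\{n:~n<m\}.
\end{equation}
Take $v,K,\delta$ from Lemma \ref{opponent}. Let $(\mu,\nu)$ be an $\eps$-equilibrium, and put
\[
R=R(\mu),\qquad\tau=\eps/\delta,\qquad V=\sup_mU(m,\nu).
\]
Each strategy outside $R$ loses more than $\delta$ for the second player, so $\nu(\N\setminus R)\leq\tau$. By \eqref{U}, $U(m,\nu)\leq\tau$ for every $m\notin R$. Hence
\[
\eps\geq\sum_m\mu(m)\big(V-U(m,\nu)\big)\geq\mu(\N\setminus R)\,(V-\tau).
\]
Since $\mu(\N\setminus R)\geq\delta$, this gives $V\leq2\tau$.

Write $R=\{r_1<\dots<r_l\}$, where $l\leq K$, and put
\[
s_j=\nu(\N\setminus R)+\nu(r_1)+\dots+\nu(r_j)\qquad(0\leq j\leq l).
\]
We have $\nu\{n:n<r_j\}\leq s_{j-1}$. So \eqref{U} and $V\leq2\tau$ yield $\nu(r_j)\leq2\tau+Ls_{j-1}$, that is,
\[
s_j\leq(1+L)s_{j-1}+2\tau .
\]
As $s_0\leq\tau$, induction gives $s_j\leq(2j+1)(1+L)^j\tau$. Since $s_l=1$, we conclude that
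\[
\eps\geq\frac{\delta}{(2K+1)(1+L)^K}.
\]
For smaller $\eps$ there is no $\eps$-equilibrium.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Theorem \ref{berge}, (i) implies (ii).

(ii)$\Rightarrow$(iii). Given $A$, $p$ and $\eps>0$, take $F$ as in (ii). The function
\[
\varphi(\mu,\mu')=u(\mu',p(\mu))-u(\mu,p(\mu))
\]
satisfies the assumptions of Theorem \ref{KF} on the simplex $\Delta(F)$. Hence some $\mu\in\Delta(F)$ has $u(\mu,p(\mu))\geq V_F(p(\mu))\geq V_A(p(\mu))-\eps$.

(iii)$\Rightarrow$(iv). Fix $A,B,v$ and $\eps$. The sets
\[
O_y=\Big\{\mu\in\Delta(A):~v(\mu,y)>\sup_{y'\in B}v(\mu,y')-\eps\Big\},\qquad y\in B,
\]
cover the metric space $\Delta(A)$. They are open, since both sides of the inequality are Lipschitz in $\mu$. Let $(\rho_y)_{y\in B}$ be a locally finite partition of unity subordinate to this cover, and let $p(\mu)\in\Delta(B)$ give mass $\rho_y(\mu)$ to $y$. Then $p$ is continuous, and $p(\mu)$ is an $\eps$-best reply to $\mu$. By (iii), some $\mu$ is an $\eps$-best reply to $p(\mu)$. The pair $(\mu,p(\mu))$ is an $\eps$-equilibrium.

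(iv)$\Rightarrow$(i). Suppose that $u$ has a record sequence. Take $\alpha,\beta,\gamma$ from Lemma \ref{normal}, and then $v$ and $\eps$ from Lemma \ref{noeq}. Choose $0<\eta\leq\eps/4$ with $2\eta<\beta-\alpha$, and let $(x_n,y_n)$ be the corresponding sequence of Lemma \ref{normal}. Identify $A=\{x_n:n\in\N\}$ and $B=\{y_n:n\in\N\}$ with $\N$. An $\eps/2$-equilibrium of $(u,v)$ on $A\times B$ would be an $(\eps/2+2\eta)$-equilibrium of $(U_{\alpha\beta\gamma},v)$, and there is none. So (iv) fails.

(i)$\Rightarrow$(v). If $u-c$ had a record sequence with margin $\theta$, a subsequence on which $c(x_n)$ varies by less than $\theta/2$ would be a record sequence of $u$. So $u-c$ satisfies (i), and therefore (iv).

(v)$\Rightarrow$(iv). Let $v$ be given on $A\times B$. We may assume $0\leq u,v\leq1$. Put $c=0$ on $A$ and $c=2$ elsewhere. Extend $v$ by $0$ on $(X\setminus A)\times B$ and by $-1$ on $X\times(Y\setminus B)$. Let $(\mu,\nu)$ be an $\eps$-equilibrium of $(u-c,v)$, with $\eps<1$. A strategy outside $A$, or outside $B$, loses at least $1$ for its player. Hence $\mu(X\setminus A)\leq\eps$ and $\nu(Y\setminus B)\leq\eps$. Conditioning on $A$ and $B$ moves each measure by at most $2\eps$, and all payoffs have absolute value at most $2$. The conditioned measures therefore form a $13\eps$-equilibrium of $(u,v)$ on $A\times B$.
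\end{proof}

\begin{remark}
The use of finite supports does not affect the equilibrium property. The games without $\eps$-equilibria in the proof of (iv)$\Rightarrow$(i) are countable, and a probability measure on a countable set is an $\ell^1$ limit of finitely supported ones.

On the other hand, one cannot dispense with both subgames and costs. Adding a dominant strategy to any $u$ produces $\eps$-equilibria of the whole game against every opponent, while all record sequences remain.
\end{remark}

For win--lose payoffs we obtain a general-sum counterpart of Holzman's theorem, with two forbidden subgames in place of one.

\begin{corollary}
A function $u:X\times Y\to\{0,1\}$ fails to have the equilibrium property if and only if there is a sequence $(x_n,y_n)$ such that either $u(x_m,y_n)=\mathbf 1_{\{m\geq n\}}$ for all $m,n$, or $u(x_m,y_n)=\mathbf 1_{\{m=n\}}$ for all $m,n$.
\end{corollary}
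\begin{proof}
Both patterns are record sequences. Conversely, the constants of Lemma \ref{normal} must satisfy $\alpha=0$, $\beta=1$ and $\gamma\in\{0,1\}$, and it suffices to take $\eta<1/2$.
\end{proof}

\begin{remark}
The equilibrium property holds for many functions that are far from continuous.
\begin{enumerate}
\item Let $u=\mathbf 1_{\{g\neq0\}}$, where $g(x,y)=\sum_{i=1}^ra_i(x)b_i(y)$; for instance, $g$ may be any polynomial. A record sequence would give invertible triangular matrices $(g(x_m,y_n))$ of every order, although their rank is at most $r$. So $u$ has the property. An example is $\mathbf 1_{\{x\neq y\}}$ on $[0,1]^2$, which is not upper semicontinuous and whose rows are at uniform distance $1$ from each other.
\item Let $\preceq$ be a reflexive and transitive relation on $X$, and let $u(x,y)=\mathbf 1_{\{x\preceq y\}}$. A record sequence satisfies $x_m\not\preceq x_n$ for all $m<n$. Conversely, any such $(x_n)$ gives a record sequence with $y_n=x_n$. So $u$ has the property exactly when $\preceq$ is a well-quasi-order.
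\end{enumerate}
\end{remark}

Upper pseudo-continuity is not preserved by sums, as recalled in \cite{Cotrina}. The equilibrium property is preserved by sums, maxima and minima, which is not apparent from its definition.

\begin{corollary}
Let $u_1,\dots,u_r:X\times Y\to\R$ have the equilibrium property. If $\Phi:\R^r\to\R$ is continuous and non-decreasing in each variable, then $\Phi(u_1,\dots,u_r)$ has it too.
\end{corollary}
\begin{proof}
Suppose that $(x_n,y_n)$ is a record sequence of $\Phi(u_1,\dots,u_r)$. The function $\Phi$ is monotone and uniformly continuous on bounded sets. So there is $\theta'>0$ such that each pair $m<n$ satisfies $u_i(x_n,y_n)\geq u_i(x_m,y_n)+\theta'$ for some $i$. By Ramsey's theorem, a subsequence is a record sequence of a single $u_i$. This contradicts Theorem \ref{main}.
\end{proof}

Our characterization concerns two players, but its positive half holds for any finite number of them.

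\begin{corollary}
Consider a game with strategy sets $X_1,\dots,X_q$ and bounded payoffs $u_1,\dots,u_q$. Suppose that, for each $i<q$, the function $u_i$ on $X_i\times\prod_{j\neq i}X_j$ has no record sequence. Then for every $\eps>0$ there is a profile of independent, finitely supported mixed strategies at which no player can gain more than $\eps$.
\end{corollary}
\begin{proof}
For $i<q$, Theorem \ref{berge} gives a finite set $F_i\subset X_i$ that contains an $\eps$-best reply to every mixed profile of the other players. The restrictions of the functions $u_q(\cdot,x_q)$ to the finite set $\prod_{i<q}F_i$ form a bounded subset of a finite-dimensional space. Choose a finite set $F_q\subset X_q$ whose restrictions are $\eps$-dense among them in the maximum norm. Any mixed Nash equilibrium of the finite game on $\prod_{i\leq q}F_i$ has the required property.
\end{proof}

\section{Equivalence results in compact games}\label{compact}

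We now ask for exact equilibria, in Borel mixed strategies, against continuous opponents only. Glicksberg's theorem provides them when $u$ is continuous. The next result determines how far this can be relaxed for a payoff that is continuous in the player's own strategy. The sufficiency of (i) is standard (compare \cite{DM,Reny}); the point is its necessity.

\begin{theorem}\label{exact}
Let $X,Y$ be compact metric spaces, and let $u:X\times Y\to\R$ be bounded, Borel and continuous in $x$. The following are equivalent:
\begin{enumerate}
\item[(i)] for some $\psi:Y\to\R$, the function $u(x,y)-\psi(y)$ is continuous in $y$ and upper semicontinuous on $X\times Y$;
\item[(ii)] for each non-empty closed $A\subset X$ and each continuous $c:A\to\R$, the correspondence $y\mapsto\operatorname{argmax}_{x\in A}\,[u(x,y)-c(x)]$ is upper hemicontinuous;
\item[(iii)] for all such $A$ and $c$, and each continuous $v:A\times Y\to\R$, the game $(u-c,v)$ on $A\times Y$ has a Nash equilibrium in Borel mixed strategies.
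\end{enumerate}
\end{theorem}
\begin{proof}
Subtracting a bounded Borel function of $y$ from $u$ changes none of the three statements. We write $w=u-c$ throughout.

Assume (i). The function $\psi$ is necessarily bounded and Borel, so we may take $\psi=0$. Let $(x_k,y_k)\to(x,y)$, where $x_k$ maximizes $w(\cdot,y_k)$ on $A$. For each $x'\in A$,
\[
w(x,y)\geq\limsup_kw(x_k,y_k)\geq\lim_kw(x',y_k)=w(x',y).
\]
So the argmax correspondence has closed graph, and (ii) follows because $A$ is compact.

By Corollary \ref{usc} and Theorem \ref{main}, the game $(w,v)$ has $1/k$-equilibria $(\mu_k,\nu_k)$. Pass to a subsequence converging weakly to some $(\mu,\nu)$. Then $\mu_k\otimes\nu_k\to\mu\otimes\nu$ weakly. As $w$ is bounded, upper semicontinuous and continuous in $y$, for each $x'\in A$ we get
\[
w(\mu,\nu)\geq\limsup_kw(\mu_k,\nu_k)\geq\lim_kw(x',\nu_k)=w(x',\nu).
\]
The same argument applies to the second player, and (iii) follows.

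Assume now that (i) fails. Fix $x_0\in X$ and subtract $u(x_0,y)$ from $u$, so that $u(x_0,\cdot)=0$. We claim that there are a closed set $A$, an isolated point $a$ of $A$, a continuous function $c:A\to\R$, and pairwise distinct points $y_1,y_2,\dots,y_\infty$ with $y_n\to y_\infty$, such that
\begin{enumerate}
\item[(a)] $a$ is the only maximizer of $w(\cdot,y_\infty)$ on $A$;
\item[(b)] $a$ does not maximize $w(\cdot,\nu)$ on $A$ if $\nu\in\Delta(\{y_n,y_{n+1}\})$ for some $n\in\N$.
\end{enumerate}

First, suppose that some $u(x,\cdot)$ is discontinuous at a point $y_\infty$. Then there are distinct points $y_n\to y_\infty$ and a number $\lambda$ which strictly separates $u(x,y_\infty)$ from all the values $u(x,y_n)$. Take $A=\{x_0,x\}$, $c(x_0)=0$ and $c(x)=\lambda$, and let $a$ be the maximizer of $w(\cdot,y_\infty)$. The other point of $A$ is strictly better against every $y_n$, so (a) and (b) hold.

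Otherwise $u$ is separately continuous, and hence it is not upper semicontinuous. Apply Lemma \ref{spike} with $\eta=\theta/10$. Put $A=\{x_1,x_2,\dots,x_\infty\}$ and $a=x_1$, with $c(a)=-3\eta$ and $c=0$ elsewhere. Against $y_\infty$, the point $a$ earns at least $u^*+2\eta$ and every other point at most $u^*+\eta$. This gives (a). Let $\nu\in\Delta(\{y_n,y_{n+1}\})$ with $n\geq2$, and choose $m\in\{n,n+1\}$ with $\nu(y_m)\geq1/2$. Then
\[
w(x_m,\nu)\geq u^*+\frac{\theta-\eta}{2}>u^*+4\eta\geq w(a,\nu).
\]
Dropping $y_1$ and renumbering gives (b). The claim is proved.

Since $\{a\}$ is open in $A$, properties (a) and (b) contradict (ii). To contradict (iii), let $B=\{y_1,y_2,\dots,y_\infty\}$, which is closed. By Tietze's theorem there is a continuous $t:Y\to[0,1]$ with $t(y_n)=1/n$ and $t(y_\infty)=0$. Let $g:[0,1]\to\R$ be the continuous function that equals $s^2$ at $s=0$ and at each $s=1/n$, and is affine on each interval $[1/(n+1),1/n]$. Define the continuous payoff
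\[
v(x,y)=2\,\mathbf 1_{\{x=a\}}\,t(y)-g(t(y))-\dist(y,B).
\]
Suppose that $(\mu,\nu)$ is a Nash equilibrium of $(w,v)$, and put $z=\mu(\{a\})$. The function $s\mapsto2zs-g(s)$ is affine on each of the intervals above. So, against $\mu$, every $y\notin B$ is strictly worse than some point of $B$. For $y\in B$ we have $v(\mu,y)=z^2-(t(y)-z)^2$. Thus $\nu$ is concentrated on the points of $B$ at which $t$ is nearest to $z$.

If $z=0$, then $\nu=y_\infty$, and (a) forces $z=1$. If $z>0$, then $\nu\in\Delta(\{y_n,y_{n+1}\})$ for some $n$, and (b) forces $z=0$. Both cases are contradictory, so (iii) fails.
\end{proof}

We end with pseudo-continuity. A function $u$ is \emph{pseudo-continuous} if the sets $\{u\geq\lambda\}$ and $\{u\leq\lambda\}$ are closed for every value $\lambda$ of $u$. Every strictly increasing transform of a continuous function is pseudo-continuous. The reduction in \cite{Cotrina} works because such transforms preserve pure equilibria. The following result, valid for arbitrary sets $X$ and $Y$, says when the equilibrium property survives all of them.

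\begin{proposition}
Let $u:X\times Y\to\R$ be bounded. Then $h\circ u$ has the equilibrium property for every bounded strictly increasing $h:u(X\times Y)\to\R$ if and only if there is no sequence $(x_n,y_n)$ with
\[
u(x_m,y_n)<u(x_k,y_k)\quad\mbox{for all }k\mbox{ and all }m<n.
\]
\end{proposition}
\begin{proof}
Given such a sequence, put $h(s)=s+1$ if $s\geq u(x_k,y_k)$ for some $k$, and $h(s)=s$ otherwise. Then $h$ is bounded and strictly increasing, and $(x_n,y_n)$ is a record sequence of $h\circ u$. Conversely, if some $h\circ u$ has a record sequence, then Lemma \ref{normal}, applied to $h\circ u$ with $2\eta<\beta-\alpha$, gives a sequence as in the statement. The result now follows from Theorem \ref{main}.
\end{proof}

\begin{remark}
A jump at one regular level is enough to destroy the property. Let $u$ be of class $C^1$ on $[0,1]^2$; it has the equilibrium property by Corollary \ref{usc} and Theorem \ref{main}. Let $\lambda$ be its value at an interior point where both partial derivatives are non-zero. After reflecting the coordinates if necessary, the level set of $\lambda$ near that point is the graph of a strictly increasing function $g$, with $u>\lambda$ below the graph and $u<\lambda$ above it. Choose $x_0<x_1<\cdots$ close to the point, and $y_n$ with $g(x_{n-1})<y_n<g(x_n)$. Then
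\[
u(x_m,y_n)<\lambda<u(x_n,y_n)\quad\mbox{for all }m<n.
\]
Hence, if $h$ is strictly increasing and discontinuous at $\lambda$, the pseudo-continuous payoff $h\circ u$ has a record sequence and lacks the equilibrium property. Jumps of this kind also underlie the game without a value of Sion and Wolfe \cite{SW}.
\end{remark}

\end{document}
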